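# What Preference-Based Abstract Argumentation for Case-Based Reasoning Can and Cannot Learn from Continuous Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract Argumentation for Case-Based Reasoning (AA-CBR) and its preference-based extension AA-CBR-𝒫 are used as classifiers, but it has not been known when their error vanishes as the casebase grows. We study this question for their regular variants, with independently sampled cases and a fixed set of features, at least one of them continuous. Suppose that features are ranked in tiers and that outcomes follow a noise-free concept whose exceptions are nested to finite depth. We prove that AA-CBR-𝒫 learns the concept, for all bounded densities and both default outcomes, if and only if the concept ignores (almost everywhere) every tier after the first one containing a continuous feature. In particular, AA-CBR learns all such concepts under bounded densities. Finite depth cannot be dropped: on spaces of three or more continuous features, every tiering, including the trivial one, fails on some concept under the uniform distribution. Finally, we show that preferences themselves remove this obstacle. When the tiers are applied repeatedly at increasing resolution, AA-CBR-𝒫 learns every measurable concept under every density. For finite depth and bounded densities, it then attains the optimal rate up to a logarithmic factor.

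## 1 Introduction

*AA-CBR* (Čyras, Satoh, and Toni 2016) classifies a new case by staging a debate among past cases, evaluated by *abstract argumentation* (Dung 1995). Exceptions attack a default outcome, and are attacked in turn by their own exceptions. A *concision* condition admits only the least specific attackers. The model has been used as an interpretable alternative to standard classifiers (Cocarascu et al. 2020; Paulino-Passos and Toni 2023).

*AA-CBR-𝒫* (Gould et al. 2024) lets a user rank several ways of comparing cases, for instance by placing some features above others. Gould et al. prove that predictions follow the *nearest* cases when these are unanimous, and likewise the *preferred* cases. They also report that preferences improve accuracy on clinical data.

However, these theorems do not say whether predictions are correct, and they do not apply when the cases in question disagree. As far as we know, there is no generalisation guarantee for either model, and no account of which preferences are compatible with learning. We address both questions for independently sampled cases with at least one continuous feature. Outcomes are noise-free unless stated otherwise. Our contributions are as follows:

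- An exact characterisation of the concepts of finite depth that a given tiering of the features learns under all bounded densities and both defaults, with convergence rates (Theorem 1).
- A proof that ranking one continuous feature below another can keep the error at $1/6$ or more for every casebase size (Theorem 2).
- A proof that, with three or more continuous features, AA-CBR without preferences fails on some concept under the uniform distribution, and that its worst-case convergence exponent decays exponentially with depth (Theorem 3).
- *Interleaved* preferences, with which AA-CBR-𝒫 learns every concept under every density. For finite depth and bounded densities the rate is nearly optimal. With single-feature tiers and noisy outcomes, the limiting error is at most twice the Bayes error (Theorem 4).

Section 2 gives the background and Section 3 a motivating example. Sections 4, 5 and 6 treat tiered preferences, no preferences and interleaved preferences. Section 7 covers related work and Section 8 concludes. Proofs are in Appendix A.

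## 2 Preliminaries

### 2.1 Abstract Argumentation

An *argumentation framework* (AF) is a directed graph whose nodes are arguments and whose edges are attacks (Dung 1995). Our AFs are finite and acyclic. The *grounded extension* is then the unique set that contains an argument exactly when it contains none of its attackers. We call its members *accepted*.

### 2.2 AA-CBR-𝒫

Let $\mathcal P=\langle\succcurlyeq_1,\dots,\succcurlyeq_m\rangle$ be preorders on a set $X$ with a common least element $x_\delta$. Write $\succ_i$ and $=_i$ for their strict and symmetric parts.

**Notation 1.** We write

- $x\ge x'$ if $x\succcurlyeq_i x'$ for all $i$, and $x>x'$ if also $x'\not\ge x$;
- $x\rhd x'$ if, for some $i$, $x\succ_i x'$ and $x=_l x'$ for all $l<i$.

The lexicographic relation $\rhd$ is a strict partial order containing $>$.

A *case* is a pair $(x,y)\in X\times\{0,1\}$ of a characterisation and an outcome. Cases are compared through their characterisations. A *casebase* $D$ is a finite collection of cases, and the *default argument* is $(x_\delta,\delta)$. We call $D$ *coherent* if no two members of $D\cup\{(x_\delta,\delta)\}$ with different outcomes are equivalent on all preorders.

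**Definition 1** (Regular AA-CBR-𝒫, adapted from Gould et al. 2024)**.** For a coherent $D$ and a new case $x$, the arguments are the cases of $D$, the default argument and the new case.

- For $\alpha,\beta\in D\cup\{(x_\delta,\delta)\}$, $\alpha$ attacks $\beta$ iff their outcomes differ, $\alpha\rhd\beta$, and no $\gamma\in D$ with the outcome of $\alpha$ satisfies $\alpha>\gamma\rhd\beta$. Such a $\gamma$ is said to *block* the attack.
- The new case attacks each $\alpha$ with $x\not\ge\alpha$. The other members of $D\cup\{(x_\delta,\delta)\}$ are *relevant*.

The prediction is $\delta$ if the default argument is accepted, and $1-\delta$ otherwise.

Appendix B checks that this agrees with the original definition. A single partial order gives AA-CBR. Only relevant cases can block an attack by a relevant case, so the prediction depends on the relevant cases alone.

The *nearest* cases are the $>$-maximal relevant arguments, and the *preferred* cases are the $\rhd$-maximal ones. The *preferred case property* states that if all preferred cases have outcome $y$, then the prediction is $y$ (Gould et al. 2024, Theorem 3).

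### 2.3 Learning from Random Casebases

Let $X=X_1\times\dots\times X_d$. Each feature is *continuous*, with $X_j=[0,1)$, or *discrete*, with $X_j$ a finite initial segment of $\{0,1,\dots\}$. There are $c\ge1$ continuous features, and $x_\delta=\mathbf 0$. Densities and null sets refer to the uniform distribution $\lambda$ on $X$.

**Definition 2** (Tiering)**.** A *tiering* is an ordered partition $T_1,\dots,T_m$ of the features into non-empty sets. It defines $\mathcal P$ by $x\succcurlyeq_i x'$ iff $x_j\ge x'_j$ for all $j\in T_i$.

The high-priority features, low-priority features and stages of Gould et al. are tiers in this sense. For every tiering, $\ge$ is the feature-wise order.

A *concept* is a Borel function $f:X\to\{0,1\}$. The casebase $D_n$ consists of $n$ independent cases $(x,f(x))$, with $x$ drawn from a distribution $\mu$ that has a density. Almost surely no two arguments share a value of a continuous feature, so $D_n$ is coherent.

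The *error* $\mathrm{err}_n$ is the probability, over $D_n$ and an independent new case from the same distribution, of a wrong prediction. The model *learns* $f$ if $\mathrm{err}_n\to0$. The space $X$ is fixed throughout, and $\tilde O$ hides powers of $\log n$.

## 3 Motivations

**Example 1.** Describe a patient by activity $x_1$ and blood pressure $x_2$, independent and uniform on $[0,1)$. Let the outcome be $1$ exactly when $1/3<x_2<2/3$, and let $\delta=0$.

Suppose that activity is ranked above blood pressure. If there is a relevant case, the only preferred case is the relevant case $\alpha$ of greatest activity, so its outcome is predicted. Its blood pressure is uniform on $[0,x_2]$. Hence
$$\mathrm{err}_n\to\int_{1/3}^1\frac{dt}{3t}=\frac{\ln 3}{3}\approx0.366 .$$
This is worse than always predicting $0$. Any classifier with the preferred case property for this ranking has the same limit.

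Now put both features in one tier. The case $\alpha$ is still nearest. So is the relevant case of greatest blood pressure, whose outcome is correct with probability tending to one. The nearest cases therefore disagree with probability at least $0.366-o(1)$, and the existing theorems then say nothing. Without concision, $\alpha$ would defeat the default whenever its outcome is $1$, and the error would stay bounded away from zero. With concision, Theorem 1 gives $\mathrm{err}_n=\tilde O(1/n)$.

Learning thus depends on how the debate resolves disagreement, and preferences can change this decisively.

## 4 Learning with Tiered Preferences

Call a case *active* in $D$ if an attack path leads from it to the default argument. The remaining cases are the *spikes* of Paulino-Passos and Toni (2021).

**Proposition 1.** *For any sequence of measurable preorders, and any distribution of cases for which $D_{n+1}$ is almost surely coherent,*
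$$\mathrm{err}_n\le\frac{\mathbb E[\text{number of active cases in }D_{n+1}]}{n+1}.$$

Intuitively, active cases play the role of support vectors. The model learns whenever concision turns almost all cases into spikes. Two notions govern when this happens.

**Definition 3** (Depth)**.** The *depth* of $f$ is the supremum of the $k$ for which there is a chain $x^0\le\dots\le x^k$ with $f(x^{i-1})\ne f(x^i)$ for all $i$.

Depth measures how far exceptions are nested. Monotone concepts have depth at most one. A *tree concept* is a function of finitely many tests that compare a feature with a threshold, such as a decision tree or a tree ensemble. Its depth is at most the number of tests.

**Definition 4** (Screened Features)**.** Let $T_r$ be the first tier containing a continuous feature. The features in $T_{r+1},\dots,T_m$ are *screened*. Let $\nu$ be the number of joint values of the features in $T_1,\dots,T_{r-1}$, with $\nu=1$ if $r=1$.

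**Theorem 1.** *Fix a tiering and a concept $f$ of depth at most $k<\infty$. The following are equivalent.*

1. *AA-CBR-𝒫 learns $f$ under every bounded density and for both default outcomes.*
2. *Almost everywhere, $f$ equals a function of the unscreened features.*

*If these conditions hold and the density is at most $b$, then, with $K=\nu(k+1)$,*
$$\mathrm{err}_n=\tilde O\big(n^{-1/(2c+1)^{K}}\big),$$
*with constants depending only on $X$, $k$ and $b$. If moreover $f$ is a tree concept and the density is bounded away from zero, then $\mathrm{err}_n=O((\log n)^{cK}/n)$, with a constant that also depends on $f$ and the density.*

With a single tier nothing is screened, so AA-CBR learns every concept of finite depth under bounded densities. The same holds for any tiering whose continuous features all lie in the last tier.

Screened features still affect relevance and concision. What is lost is every comparison on those features between relevant cases with *opposite* outcomes. This matters even for the uniform distribution, however many features the top tier contains.

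**Theorem 2.** *Let $j$ be a screened continuous feature, let $\mu$ be uniform, and let $f(x)=1$ iff $1/3<x_j<2/3$. Then $\mathrm{err}_n\ge1/6$ for every $n$ and either default outcome.*

The proof applies to any rule that reads only the outcomes of the relevant arguments and the attacks among them. Evaluating that graph under another semantics cannot help.

## 5 Learning without Preferences

Theorems 1 and 2 might suggest that continuous features should simply not be ranked. The next result shows the limits of that approach.

**Theorem 3.** *Consider AA-CBR (one tier) on $[0,1)^d$ with $d\ge3$, the uniform distribution and either default outcome. Let $\varepsilon=1/(4(d-1))$.*

*(a) There is a concept, independent of the last feature and with one class a countable union of polytopes, for which $\liminf_n\mathrm{err}_n>0$.*

*(b) For every $k\ge4$ and all sufficiently large $n$, some concept of depth at most $k$ has*
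$$\mathrm{err}_n\ge\tfrac1{800}\,n^{-(1-\varepsilon)^{\lfloor k/2\rfloor}}.$$

Together with Theorem 1, part (b) shows that the worst-case convergence exponent at depth $k$ is $e^{-\Theta(k)}$ in this setting.

Intuitively, the wrong side of the debate exploits the unused feature. Each sloping boundary offers it many concise replies. It picks one that is much closer to the new case on the unused feature, and that forces its opponent to answer just before the next boundary. Eventually no relevant case is left to answer with.

**Corollary 1.** *On $[0,1)^d$ with $d\ge3$, for every tiering and default outcome there is a concept that AA-CBR-𝒫 does not learn under the uniform distribution.*

This follows from Theorem 3 when $m=1$ and from Theorem 2 when $m\ge2$.

## 6 Interleaved Preferences

A tiering lets an arbitrarily small difference on a high tier override a large difference on a lower one. AA-CBR-𝒫 accepts arbitrary preorders, so we can instead consult all tiers coarsely before consulting any of them finely.

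**Definition 5** (Interleaving)**.** Given a tiering, let $\succcurlyeq_i^\ell$ be $\succcurlyeq_i$ applied after truncating continuous features to $\ell$ binary digits. For a casebase of size $n\ge2$, let $L=\lceil\log_2n\rceil$. The *interleaving* of the tiering is
$$\langle\succcurlyeq_1^1,\dots,\succcurlyeq_m^1,\ \dots,\ \succcurlyeq_1^L,\dots,\succcurlyeq_m^L,\ \succcurlyeq_1,\dots,\succcurlyeq_m\rangle .$$

This is again an instance of regular AA-CBR-𝒫. The relevant and nearest cases are unchanged, and the user's ranking is respected within each resolution. If all features were discrete, the AF would be unchanged too.

**Theorem 4.** *Use the interleaving of any tiering, with either default outcome, and let $\mu$ have a density.*

*(a) AA-CBR-𝒫 learns every concept.*

*(b) If the density is at most $b$ and $f$ has depth at most $k$, then $\mathrm{err}_n=O((k+1)\,n^{-1/c}\log n)$, with a constant depending only on $X$ and $b$. Under the uniform distribution, every learning rule has worst-case error $\Omega(n^{-1/c})$ over concepts of depth at most one.*

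*(c) Suppose that each tier is a single feature and that outcomes are noisy, with $\eta(x)=\Pr(y=1\mid x)$. Then $\mathrm{err}_n\to\mathbb E[2\eta(1-\eta)]$, which is at most twice the Bayes error $\mathbb E[\min(\eta,1-\eta)]$.*

**Example 2.** In Example 1, interleaving compares the first digit of activity, then the first digit of blood pressure, then the second digit of activity, and so on. Activity takes priority at each resolution. The error is now $O(n^{-1/2}\log n)$.

Gould et al. (2024, Theorem 1) show that preferences produce AFs that no single partial order produces. Theorems 3 and 4 give a statistical counterpart. With the same features and the same notion of relevance, AA-CBR-𝒫 can learn concepts that AA-CBR never learns.

## 7 Related Work and Discussion

Formal work on AA-CBR has concentrated on fixed casebases. Examples are the nearest and preferred case properties, cautious monotonicity (Paulino-Passos and Toni 2021), and the elimination of spikes by supports (Gould, de Olim Gaul, and Toni 2025). Proposition 1 shows that spikes also have a benefit, since a high expected proportion of them guarantees low error.

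Continuous data have been handled by binarisation (Paulino-Passos and Toni 2023), and by soft feature-wise comparison of learnt representations under gradual semantics (Gould and Toni 2026). Both approaches were evaluated experimentally. The clinical study of Gould et al. (2024) uses discrete features only, so our negative results do not conflict with its findings.

Similarity-based case-based reasoning has an established learning theory (Griffiths and Bridge 1997; Anthony and Ratsaby 2015). Nearest cases are the layered nearest neighbours that lie in one orthant, and Biau and Devroye (2010) analyse averaging over such neighbours in all orthants. These analyses do not cover prediction by debate. Closest in spirit to the positive part of Theorem 1 is the learning of nested differences by Helmbold, Sloan, and Warmuth (1990). Their algorithms build one sequence of exception layers, whereas AA-CBR finds the exceptions to each case separately. Theorem 3(b) shows that its worst-case rate deteriorates sharply with depth.

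Several of our tools are classical. Proposition 1 adapts the leave-one-out argument for support vectors (Vapnik 1998). Depth is the alternation number of Markov (1958), studied in learning theory by Blais et al. (2015). Harms and Yoshida (2022) learn such concepts on continuous product spaces, counting grid cells along diagonals as we do. The lower bound in Theorem 4(b) is the standard antichain argument. Interleaving single features gives the order of Morton (1966), and the limit in Theorem 4(c) is that of Cover and Hart (1967) for the nearest neighbour rule.

## 8 Conclusion

We have characterised the noise-free concepts of finite depth that regular AA-CBR-𝒫 learns from a tiering, under bounded densities and both defaults. We have also shown that, with three or more continuous features, no tiering learns all concepts, while the interleaving of any tiering does so under every density.

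We have not determined which concepts of infinite depth AA-CBR learns, or whether Theorem 3 holds for $d=2$. The behaviour of general tierings under noise, and the dependence of the bounds on the number of features, also remain open.

## A Theorem Proofs

### A.1 Proof of Proposition 1

Suppose that $D$ predicts $1-y$ for a case $(x,y)$, and that $D\cup\{(x,y)\}$ is coherent. We show that $(x,y)$ is active in $D\cup\{(x,y)\}$.

In the AF for $D$ and $x$, consider the accepted arguments with outcome $1-y$ that are joined to the default by an attack path of relevant arguments. There is at least one: the default itself or an accepted attacker of it. Let $\beta$ be $\rhd$-maximal among them.

No relevant case $\gamma$ with outcome $y$ satisfies $\gamma\rhd\beta$. Otherwise a $>$-minimal such $\gamma$ attacks $\beta$. Then $\gamma$ is relevant but not accepted, so an accepted case $\alpha$ attacks it. This $\alpha$ has outcome $1-y$ and satisfies $\alpha\rhd\beta$, contradicting maximality.

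Now add $(x,y)$ to $D$. By coherence $x>\beta$, so $x\rhd\beta$. By the previous paragraph nothing blocks the attack of $(x,y)$ on $\beta$. Moreover, $(x,y)$ blocks no attack on the path from $\beta$ to the default, because no relevant case is strictly above $x$. So $(x,y)$ is active.

Thus $\mathrm{err}_n$ is at most the probability that the last case of $D_{n+1}$ is active. The bound follows by exchangeability. ∎

### A.2 Counting Lemmas

A *box* fixes every discrete feature and restricts every continuous feature to an interval. Its *size* is the product of the lengths of these intervals. It is *dyadic* if they all have the form $[a2^{-i},(a+1)2^{-i})$. A *cell of level $\ell$* is a dyadic box with all lengths $2^{-\ell}$. A cell is *mixed* if $f$ is not constant on it.

Cut a box into $g^c$ equal sub-boxes, indexed by $\{1,\dots,g\}^c$. A *diagonal* is a maximal sequence of sub-boxes whose indices increase by $(1,\dots,1)$ at each step. There are at most $cg^{c-1}$ diagonals. Along a diagonal, every point of a later sub-box is above every point of an earlier one.

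**Lemma 1.** *If $f$ has depth at most $k$, then at most a fraction $c(k+1)2^{-\ell}$ of the cells of level $\ell$ are mixed.*

*Proof.* From $k+2$ mixed cells on one diagonal we could choose a chain with $k+1$ alternations. ∎

**Lemma 2.** *Let $n\ge2$, let $B$ be a box, and let the density be at most $b$ on a set $B'\subseteq B$. The expected number of minimal elements among the cases in $B'$ is at most $6c\lceil(bn\lambda(B))^{1/c}\rceil^{c-1}$.*

*Proof.* Take $g=\lceil(bn\lambda(B))^{1/c}\rceil$. Along one diagonal, let $p_i\le1/n$ be the probability of the part of $B'$ in the $i$th sub-box, and let $P_i=p_1+\dots+p_i$. Only the first occupied part can contain minimal elements. The expected number of cases in that part is
$$\sum_i np_i(1-P_{i-1})^{n-1}\le en\sum_ip_ie^{-(n-1)P_i}\le\frac{en}{n-1}\le6 .\qquad∎$$

The set $\{\xi\in[0,1]^h:\prod_i\xi_i\le\tau\}$ has volume $\tau\sum_{i<h}\ln^i(1/\tau)/i!$ for $\tau\le1$. We use two consequences. First, for $u\ge2$,
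$$\int_{[0,1]^h}e^{-u\xi_1\cdots\xi_h}\,d\xi=O(u^{-1}\log^{h-1}u).\tag{1}$$

Second, let $\pi(x,w)$ be the product of $|x_i-w_i|$ over the continuous features. Suppose that the density is bounded, that $\tau\ge1/n$, and that $w$ is fixed or is a function of one given case. Conditioning on that case and applying a Chernoff bound gives, with probability at least $1-n^{-3}$,
$$|\{\alpha\in D_n:\pi(\alpha,w)\le\tau\}|=O(n\tau\log^{c-1}n+\log n).\tag{2}$$

### A.3 Proof of Theorem 1: Sufficiency and Rates

Assume condition 2. By Fubini's theorem, we can substitute suitable constants for the screened features of $f$ while changing $f$ only on a null set. This does not increase depth, and it preserves tree concepts. So assume that $f$ depends only on the unscreened features.

**Attack paths are short.** Read an attack path starting from the default, so that its cases increase in $\rhd$. Their values on $T_1,\dots,T_{r-1}$ either stay equal or increase lexicographically. Hence these values are constant on each of at most $\nu$ consecutive runs.

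No two cases are equivalent on $T_r$. So within a run, $\rhd$ is decided on $T_r$, and the unscreened features form a chain. Outcomes alternate, so a run has at most $k+1$ cases. Every active case is therefore within $K$ attacks of the default.

**Few cases are reached by short paths.** Let $A_j$ be the set of arguments in $D_n\cup\{(x_\delta,\delta)\}$ within $j$ attacks of the default, and let $a_j=(2c+1)^{-j}$. We prove by induction that
$$\mathbb E|A_j|=\tilde O(n^{1-a_j}).$$
This holds for $j=0$. For the inductive step, let $n$ be large and define:

- $\theta\le1/2$, the largest power of two not exceeding $n^{-a_{j+1}}$;
- $v$, the largest power of two not exceeding $\theta^{-c}/n$;
- $\tau=v\theta^{-c}$.

Then $n\tau=\Theta(\theta^{-2c})$ and $\mathbb E|A_j|=\tilde O(n\theta^{2c+1})$. Each case $\alpha$ attacking some $\beta\in A_j$ is of one of three kinds.

*(i) The cell of side $\theta$ containing $\alpha$ is mixed.* By Lemma 1, the expected number of such cases is $O(n\theta)$.

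*(ii) $\pi(\alpha,\beta)\le\tau$.* With probability $1-O(n^{-2})$, (2) holds simultaneously with $w$ equal to each argument. So the expected number of such cases is $\tilde O(n\tau\,\mathbb E|A_j|)=\tilde O(n\theta)$.

*(iii) Neither holds.* For each continuous feature $i$, let $I_i$ be the largest dyadic interval of length at most $\theta$ that contains $\alpha_i$ but not $\beta_i$. Either its length is $\theta$ or its parent contains $\beta_i$. Hence
$$|I_i|\ge\min(\theta,|\alpha_i-\beta_i|/2)\ge\theta|\alpha_i-\beta_i| .$$
These intervals, with the discrete values of $\alpha$, form a dyadic box of size at least $\theta^c\tau=v$.

Every case in this box has the outcome of $\alpha$, and compares with $\beta$ on each feature exactly as $\alpha$ does. Any such case below $\alpha$ would block the attack. After shrinking the box, $\alpha$ is therefore minimal among the cases of a dyadic box of size exactly $v$.

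There are $O(v^{-1}\log^{c-1}n)$ such boxes. By Lemma 2, the expected number of cases of this kind is $\tilde O(v^{-1}(nv)^{1-1/c})=\tilde O(n\theta)$.

This completes the induction. Taking $j=K$ and applying Proposition 1 gives the first rate, and hence condition 1.

**Tree concepts.** Let the density be bounded away from zero, and put $\tau=C\log n/n$ for a large constant $C$. Every box of size greater than $\tau$ contains a dyadic box of size between $4^{-c}\tau/2$ and $4^{-c}\tau$. There are $\tilde O(n)$ such dyadic boxes, and with probability $1-O(n^{-2})$ each contains a case.

For an argument $\beta$, cut $X$ at the thresholds of $f$ and at the values of $\beta$. This gives $O(1)$ boxes. Suppose that an attacker $\alpha$ of $\beta$ lies in the one with lower corner $w$. Any case in the open box between $w$ and $\alpha$ would block the attack, so $\pi(\alpha,w)\le\tau$.

By (2), with probability $1-O(n^{-2})$ every argument has $O(\log^cn)$ attackers. There are then $O(\log^{cK}n)$ active cases, and Proposition 1 gives the second rate. ∎

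### A.4 Proof of Theorem 1 (Necessity) and Theorem 2

**Lemma 3.** *Almost surely, the attacks among relevant arguments are determined by:*

- *their outcomes;*
- *the ordering of all relevant cases on each unscreened feature;*
- *the ordering, on each screened feature, of the relevant cases of each outcome separately.*

*Proof.* No two cases are equivalent on $T_r$, so $\rhd$ between cases depends only on unscreened features. Every case is $\rhd$-above the default. The attacks among cases use $>$ only between cases with the same outcome. ∎

We may therefore rescale the features of the relevant cases by increasing maps. On screened features, we may use different maps for the two outcomes.

**Necessity in Theorem 1.** Suppose that condition 2 fails. Call a point *interior* if it lies in the interior of a cell that is not mixed. By Lemma 1, almost every point is interior.

By Fubini's theorem, we can fix values of the unscreened features so that, in the resulting fibre, almost every point is interior and both outcomes have positive measure. Choose an interior point of each outcome in this fibre. Then choose a third interior point of the fibre above both, strictly so on every continuous screened feature. It disagrees in outcome with one of the first two.

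We obtain boxes $B_0,B_1$ of positive size such that:

- they have the same sides on unscreened features;
- $f$ is constant on each, with opposite values;
- on every screened feature, all values in $B_0$ are at most all values in $B_1$.

Let $\mu$ be uniform on $B_0$ with weight $a$, and uniform on $B_1$ with weight $1-a$. This density is bounded.

Take a new case $x\in B_1$. Let $u$ be the product of its relative positions along the continuous unscreened sides of $B_1$. Let $w$ be the corresponding product for the screened sides, with $w=1$ if none is continuous. A random case is relevant and in $B_0$ with probability $p=au$. It is relevant and in $B_1$ with probability $q=(1-a)uw$.

By Lemma 3, we can rescale both groups of relevant cases to be uniform on the same unit cube. So the probability that the default is accepted is a function $\Phi_n$ of two numbers: the relevant mass of the default outcome and that of the other outcome. The same function serves for both defaults.

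The error probability at $x$ is $\Phi_n(p,q)$ if $\delta$ is the outcome on $B_0$, and $1-\Phi_n(q,p)$ otherwise. The errors for the two defaults therefore sum to at least
$$(1-a)\big(1+\mathbb E\,\Phi_n(p,q)-\mathbb E\,\Phi_n(q,p)\big)\ge(1-a)(1-t),$$
where $x$ is uniform on $B_1$ and $t$ is the total variation distance between the laws of $(p,q)$ and $(q,p)$.

If no screened feature is continuous, take $a=1/2$. Then $p=q$ and $t=0$. Otherwise take $a=1/3$. Then $(p,q)$ has a positive density on $\{0<p<1/3,\ 0<q<2p\}$. This set contains a neighbourhood of $(1/6,1/6)$, so $t<1$.

In both cases the bound is positive and independent of $n$. So condition 1 fails. ∎

**Proof of Theorem 2.** Let $i\in T_r$ be continuous. Condition on all features of the new case except $s=x_i$ and $t=x_j$. Let $m_y(t)$ be the length of the part of $[0,t]$ with outcome $y$. A case is relevant with outcome $y$ with probability $\kappa\,s\,m_y(t)$, where $\kappa$ depends only on the conditioned features.

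Rescale feature $i$ of the relevant cases by $1/s$. Rescale feature $j$ by its conditional distribution function given relevance and the outcome. The law of a relevant case given its outcome then no longer depends on $(s,t)$. By Lemma 3, the probability of predicting $1$ is a function $\Psi(p,q)$ of $(p,q)=(s\,m_0(t),s\,m_1(t))$.

- For $1/3<t<2/3$ the correct outcome is $1$, and $(p,q)=(s/3,\ s(t-1/3))$. The image of $ds\,dt$ has density $1/p$ on $\{0<q<p<1/3\}$.
- For $t>2/3$ the correct outcome is $0$, and $(p,q)=(s(t-1/3),\ s/3)$. The image has density $1/q$ on $\{0<q<1/3,\ q<p<2q\}$.

Both regions contain $\{0<p<1/3,\ p/2<q<p\}$, where $1/q>1/p$. The conditional error is therefore at least
$$\int_0^{1/3}\!\!\int_{p/2}^{p}\Big(\frac{1-\Psi}{p}+\frac{\Psi}{q}\Big)dq\,dp\ \ge\int_0^{1/3}\!\!\int_{p/2}^p\frac{dq\,dp}{p}=\frac16 .\qquad∎$$

### A.5 Proof of Theorem 3

By symmetry let $\delta=0$. Put $h=d-1\ge2$, so that $\varepsilon=1/(4h)$. Call the first $h$ features of a case its *position* $z$, and write $|z|=\sum_iz_i$.

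**The concept.** Let $M_0$ be large, and define $M_1,M_2,\dots$ by $M_{j-1}=M_j^{1-\varepsilon}$. For $j\ge1$ put
$$s_j=4^{-j-1},\qquad U_j=(\tfrac12+s_j,\ \tfrac12+2s_j)^h,\qquad\sigma_j=h(\tfrac12+s_j)+s_j,$$
$$\Delta_j=\{z\in U_j:|z|<\sigma_j\}.$$
Let $\Delta_*=\{z:|z|<3/4\}$. Let $F=[1-\zeta,1)^h$ have volume $1/(100M_0)$, where $\zeta<1/4$. Each $U_{j+1}$ lies entirely below $U_j$, and $U_1$ lies entirely below $F$.

Set $f=0$ if the position is in $\Delta_*\cup F\cup\bigcup_{j\ge1}\Delta_j$, and $f=1$ otherwise.

Below, $o(1)$ denotes a quantity that tends to zero as $M_0\to\infty$, uniformly in $j$. Since $M_j$ grows doubly exponentially, both $s_j$ and $\mathrm{vol}(\Delta_j)=s_j^h/h!$ are $M_j^{-o(1)}$.

**The last feature as time.** Fix a new case $x\in F\times[1/2,1)$, so that $f(x)=0$. The number $n'$ of cases whose last feature is at most $x_d$ is binomial with parameters $n$ and $x_d$. List these cases by decreasing last feature. Their positions are independent and uniform.

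Only the ordering on the last feature matters. We may therefore identify these cases with the first $n'$ points of a unit-rate Poisson process on $[0,1)^h\times(0,\infty)$, independent of $n'$. We call the last coordinate *time*. A point $(z,t)$ is above $(z',t')$ iff $z\ge z'$ and $t<t'$.

Let $H$ be the time of the $n'$th point. Then $H/(nx_d)\to1$ in probability, uniformly in $x$. Every point with time at most $H$ and position in $[0,3/4]^h$ is a relevant case.

**Step 1: times that constrain the correct side.** A point $(z,t)$ with $z\in\Delta_j$ is *exposed* if $t>M_{j-1}$ and $\sigma_j-|z|\ge M_j^{-\varepsilon}$. Let $\Gamma_0=(0,M_0)$. For $j\ge1$, let $\Gamma_j$ be the set of $t\in(M_j/2,M_j)$ such that:

- (G1) among points with position in $\Delta_1\cup\dots\cup\Delta_j\cup F$, there is a last one before time $t$, and its position is in $\Delta_j$;
- (G2) every minimal element of the set of points in $\Delta_j\times(0,t)$ is exposed.

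These sets depend only on the points with outcome $0$. We claim that, with probability $1-o(1)$,
$$\mathrm{length}(\Gamma_j)\ge M_j^{1-\varepsilon}\quad\text{for all }j\ge0.\tag{3}$$

For (G1), take $\lfloor M_j/4\rfloor$ disjoint intervals of length two in $(M_j/2,M_j)$. Consider the event that such an interval contains exactly one point with outcome $0$, and that this point lies in $\Delta_j$ and in the first half of the interval. These events are independent, and each has probability at least $e^{-2}\mathrm{vol}(\Delta_j)$. When one occurs, the whole second half satisfies (G1). By a Chernoff bound, (G1) holds on a set of length at least $M_j^{1-o(1)}$, except with probability $\exp(-M_j^{1-o(1)})$.

For (G2), fix $t\in(M_j/2,M_j)$ and write $\xi_i=z_i-\frac12-s_j$. A point added at $(z,t')\in\Delta_j\times(0,t)$ is minimal there with probability $\exp(-(t-t')\xi_1\cdots\xi_h)$. By the Mecke formula (Last and Penrose 2017), the expected number of unexposed minimal points is the integral of this function over the unexposed locations. There are two contributions.

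- If $t'\le M_{j-1}$, then $t-t'\ge M_j/4$. By (1), the contribution is at most $M_{j-1}M_j^{-1+o(1)}=M_j^{-\varepsilon+o(1)}$.
- If $\sigma_j-|z|<M_j^{-\varepsilon}\le s_j/2$, then some $\xi_i$ is at least $s_j/(2h)$. Given the other coordinates, this $\xi_i$ lies in an interval of length $M_j^{-\varepsilon}$. By (1), the contribution is at most
$$hM_j^{-\varepsilon}\int_0^{M_j}\!\!\int_{[0,1]^{h-1}}e^{-\tau s_j\xi_2\cdots\xi_h/(2h)}\,d\xi\,d\tau\le M_j^{-\varepsilon+o(1)} .$$

So the times violating (G2) have expected length at most $M_j^{1-\varepsilon+o(1)}$. By Markov's inequality, their length is at most $M_j^{1-\varepsilon/2}$, except with probability $M_j^{-\varepsilon/2+o(1)}$. All the exceptional probabilities sum over $j$ to $o(1)$, which proves (3).

**Step 2: replies for the wrong side.** A *target of rank $j\ge0$* is a pair $(w,\sigma)$ of one of two kinds:

- $w$ is the position of an exposed point in $\Delta_{j+1}\times(0,M_{j+1})$, and $\sigma=\sigma_{j+1}$;
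- $j\ge1$, $w=(\frac12+\frac{s_j}2,\ \frac14-s_j,\ 0,\dots,0)$ and $\sigma=\frac34$. This is the *entry target* of rank $j$.

Put $u=\sigma-|w|$ and $C=w+(0,u)^h$. For the first kind, $C\subseteq U_{j+1}$. For the second, $u=s_j/2$. In both cases $u\ge M_{j+1}^{-\varepsilon}$, and a position $z\in C$ has outcome $1$ iff $|z|\ge\sigma$.

A *reply* to the target is a point $(z,t)$ with $z\in C$, $|z|\ge\sigma$ and $t\in\Gamma_j$, such that
$$\text{no other point }(z',t')\text{ has }z'\le z,\ |z'|\ge\sigma\text{ and }t'\le M_{j+1}.\tag{4}$$
We claim that, with probability $1-o(1)$, every target has a reply.

Condition on the points with outcome $0$, and assume (3). This fixes the targets and the sets $\Gamma_j$. The points with outcome $1$ still form a unit-rate Poisson process on their region.

Fix a target of rank $j$, and put $\rho=M_{j+1}^{-1/h}=M_{j+1}^{-4\varepsilon}$. For integers $1\le l\le u/(8h\rho)$, let
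$$v^l=w+\tfrac{u+\rho}{h}(1,\dots,1)+2l\rho\,(1,-1,0,\dots,0),\qquad S_l=\{z\le v^l:|z|\ge\sigma\}.$$
Each $S_l$ is a simplex of volume $\rho^h/h!$, on which $v^l_i-\rho\le z_i\le v^l_i$. Hence the $S_l$ are disjoint. They lie in $C$, because $|z_i-w_i-u/h|\le3u/(8h)$ and $h\ge2$.

Suppose that $S_l\times(0,M_{j+1}]$ contains exactly one point, and that its time is in $\Gamma_j$. Then this point is a reply. These events are independent over $l$, and by (3) each has probability
$$\frac{e^{-1/h!}}{h!}\cdot\frac{\mathrm{length}(\Gamma_j)}{M_{j+1}}=\Omega(M_{j+1}^{-2\varepsilon}).$$
There are $\Omega(M_{j+1}^{3\varepsilon})$ values of $l$. So the target has no reply with probability at most $\exp(-\Omega(M_{j+1}^{\varepsilon}))$. The expected number of targets of rank $j$ is at most $M_{j+1}+1$. Summing over targets and ranks proves the claim.

Also, $F\times(0,M_0)$ is empty with probability at least $0.99$. Let $E$ be the event that it is empty and that every target has a reply. For all sufficiently large $M_0$, we have $\Pr(E)\ge0.9$.

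**Step 3: the wrong side wins.** Suppose that $E$ holds and that $M_J\le H\le M_{J+1}$ for some $J\ge1$. Every reply of rank $j\le J$ is a relevant case. We show by induction on $j$ that it is accepted.

Let $\alpha=(z,t)$ be such a reply. The positions with outcome $0$ above $z$ are exactly those in $\Delta_1\cup\dots\cup\Delta_j\cup F$. For a target of the first kind, this holds because $z\in U_{j+1}$ and $|z|\ge\sigma_{j+1}$. For an entry target, it holds because $|z|\ge3/4$, $\frac12+2s_{j+1}<z_1<\frac12+s_j$, and all other coordinates are below $1/4$.

If $j=0$, an attacker of $\alpha$ would lie in the empty set $F\times(0,M_0)$. So $\alpha$ is accepted.

Let $j\ge1$. The point given by (G1) is above $\alpha$, and it is below every point in $(\Delta_1\cup\dots\cup\Delta_{j-1}\cup F)\times(0,t)$. It blocks all attacks on $\alpha$ from that set. So every attacker $\gamma$ of $\alpha$ is minimal in $\Delta_j\times(0,t)$, and is exposed by (G2).

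Thus $\gamma$ defines a target of rank $j-1$, which has a reply $\alpha'$. The position of $\alpha'$ is above that of $\gamma$, and its time is less than $M_{j-1}$. Hence $\alpha'>\gamma$. A case with outcome $1$ between them would have position in $U_j\setminus\Delta_j$ and time less than $M_j$, contrary to (4). So $\alpha'$ attacks $\gamma$, and $\alpha'$ is accepted by induction. No attacker of $\alpha$ is accepted, so $\alpha$ is accepted.

Finally, take a reply to the entry target of rank $J$. Any case with outcome $1$ below it would have $|z'|\ge3/4$ and time at most $H\le M_{J+1}$, contrary to (4). So this accepted reply attacks the default. The prediction is $1$, which is wrong.

**Part (a).** Fix a sufficiently large $M_0$. Since $\Pr(H\ge M_1)\to1$ and $F\times[1/2,1)$ has volume $1/(200M_0)$,
$$\liminf_n\mathrm{err}_n\ge\frac{0.9}{200M_0}>0 .$$

**Part (b).** Let $J=\lfloor k/2\rfloor-1$, and change the outcome to $1$ on every $\Delta_j$ with $j>J$. A chain meets $\Delta_*$ in an initial segment, $F$ in a final segment, and each remaining $\Delta_j$ in an interval. So the depth is at most $2J+2\le k$.

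Choose $M_0=(2n)^{(1-\varepsilon)^{J+1}}$, so that $M_{J+1}=2n$ and $M_J=(2n)^{1-\varepsilon}$. Steps 1–3 apply unchanged to the sets $\Gamma_0,\dots,\Gamma_J$, the targets of rank below $J$, and the entry target of rank $J$. Also, $\Pr(M_J\le H\le M_{J+1})\to1$. Hence, for large $n$,
$$\mathrm{err}_n\ge\frac1{400M_0}\ge\frac1{800}\,n^{-(1-\varepsilon)^{\lfloor k/2\rfloor}} .\qquad∎$$

### A.6 Proof of Theorem 4

**Lemma 4.** *Let $Q$ be a cell of level $1\le\ell\le L$ containing the new case $x$. If $Q$ contains a relevant case, then all preferred cases for the interleaving lie in $Q$.*

*Proof.* Let $\alpha\in Q$ and $\beta\notin Q$ be relevant. On each of the first $\ell m$ preorders, $\alpha$ is equivalent to $x$, and hence at least $\beta$. Since $\beta\notin Q$, one of these comparisons is strict. So $\alpha\rhd\beta$. ∎

**Parts (a) and (c).** Let $\varphi$ be the density, and put $\eta=f$ in part (a). Fix $b,\Lambda\ge1$. Choose the level $\ell$ so that $\Lambda\le n\lambda(Q)<2^c\Lambda$, where $Q$ is the cell of level $\ell$ containing the new case $x$. Then $\ell\to\infty$ and $\ell\le L$. The probability that $Q$ contains the default tends to zero.

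If $Q$ contains no relevant case, then $x$ is minimal in its cell among the $n+1$ sampled points. Apply Lemma 2 to the part of each cell where $\varphi\le b$, and use exchangeability. This event has probability at most
$$\mu(\varphi>b)+O(b\Lambda^{-1/c}).$$
The bound can be made arbitrarily small by choosing first $b$ and then $\Lambda$.

Let $W=\sum_{\alpha}|\eta(\alpha)-\eta(x)|$, summed over the cases of $D_n$ in $Q$. Then
$$\mathbb E[W\mid x]\le\frac{2^c\Lambda}{\lambda(Q)}\int_Q\big(|(\eta\varphi)(x')-(\eta\varphi)(x)|+|\varphi(x')-\varphi(x)|\big)\,d\lambda(x').$$
By the Lebesgue differentiation theorem, this tends to zero for almost every $x$. So $W\to0$ in probability.

In part (a), $W<1$ means that every case in $Q$ has outcome $f(x)$. Outside the exceptional events above, Lemma 4 and the preferred case property then give the correct prediction.

In part (c), $\rhd$ is almost surely total on the arguments. There is a single preferred case $\alpha$, selected by the characterisations alone, and its outcome is predicted. Outside the exceptional events, $\alpha$ is a case of $D_n$ in $Q$. Given all characterisations, the error probability is then
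$$\eta(x)(1-\eta(\alpha))+\eta(\alpha)(1-\eta(x)).$$
This is within $\min(W,1)$ of $2\eta(x)(1-\eta(x))$. Taking expectations gives the limit.

**Part (b).** Call a cell *bad* if it is mixed, contains $\mathbf 0$, or has level $0$. By Lemma 1, there are $O((k+1)2^{\ell(c-1)})$ bad cells of level $\ell$. Let $\ell^*=\lceil(\log_2n)/c\rceil\le L$. The cell of level $\ell^*$ containing $x$ is bad with probability $O((k+1)n^{-1/c})$.

Otherwise, let $Q$ be the largest cell containing $x$ that is not bad. By Lemma 4 and the preferred case property, an error implies that $x$ is minimal in $Q$ among the $n+1$ sampled points.

The parent of $Q$ is bad, so there are $O((k+1)2^{\ell(c-1)})$ possible cells $Q$ of each level $\ell\le\ell^*$. By Lemma 2, each has $O((n2^{-\ell c})^{1-1/c})$ minimal points in expectation. By exchangeability, each level contributes $O((k+1)n^{-1/c})$ to the error. Summing over the levels gives the upper bound.

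For the lower bound, ignore the discrete features and cut $[0,1)^c$ into $g^c$ equal cubes, with $g=\lceil(2n)^{1/c}\rceil$. Some layer of cubes with a fixed index sum has at least $g^{c-1}/c$ members. Give outcome $0$ to the lower layers, outcome $1$ to the higher layers, and an independent fair outcome to each cube of this layer. Every resulting concept is monotone.

A given cube contains no case with probability at least $1/2$. For a cube of the chosen layer, any rule then errs on it with probability $1/2$. The average error over these concepts is therefore at least $1/(4cg)=\Omega(n^{-1/c})$. ∎

## B Deriving Definition 1 from the Original Formulation

In Gould et al. (2024, Definitions 5 and 6), $\alpha$ *potentially attacks* $\beta$ on order $i$ if their outcomes differ and $\alpha\rhd\beta$ is decided at index $i$. The attack is blocked by an argument $\gamma\le\alpha$ with the outcome of $\alpha$ if either:

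- (a) $\gamma$ potentially attacks $\beta$ on order $i$, and $\alpha\succ_l\gamma$ for some $l\ge i$; or
- (b) $\gamma$ potentially attacks $\beta$ on some order $l>i$.

Both conditions imply $\alpha>\gamma\rhd\beta$. For (b), note that $\alpha\succ_i\beta=_i\gamma$. In particular, $\gamma$ is not the default.

Conversely, let $\alpha>\gamma\rhd\beta$, with $\gamma\rhd\beta$ decided at index $l$. We cannot have $l<i$, since then $\alpha\succcurlyeq_l\gamma\succ_l\beta=_l\alpha$. If $l>i$, then (b) holds. If $l=i$, then $\alpha$ and $\gamma$ are equivalent on all orders before $i$. Their strict comparison therefore occurs at an index at least $i$, and (a) holds.

The original definition also has symmetric attacks between equivalent cases, which do not arise in a coherent casebase. Its regular irrelevance relation is $x\not\ge\alpha$, as in Definition 1.
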